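# Splitting Interleaved Distributions on Permutations from Low-Order Marginals

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Guestrin, Jiang and Guibas showed that a distribution on permutations with two independent factors can be split without losing bandwidth: its $s^{th}$-order marginals give those of the factors. Their hypothesis confines each group of objects to a fixed set of positions. We extend the theorem to groups that are interleaved according to an arbitrary, unknown distribution. Under a rank condition that can be checked from the input and holds for almost all factors, we recover the $s^{th}$-order marginals of both factors and of the interleaving in $O(n^{3s})$ operations. For almost every such distribution, second-order marginals also reveal the two groups. The rank condition cannot be dropped, and for interleavings of full support we characterize what can be recovered without it. In particular, the first-order marginals of a factor on $p$ objects require joint marginals of order exactly $\lceil p/3\rceil$ in the worst case.

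## 1 Introduction

A distribution over rankings or assignments of $n$ objects has $n!-1$ parameters, so tracking and ranking systems must work with summaries. One option is to keep its low-frequency Fourier coefficients, or equivalently its low-order marginals (Diaconis, 1988; Kondor et al., 2007). Huang et al. (2009) showed that this summary is compatible with independence. Their *Join* operation computes the $s^{th}$-order marginals of a product from those of its factors, and their *Split* operation reverses it. The theorem has two limitations:

- Independent groups never compete for a position. The theorem does not apply once an object in one group can overtake an object in the other.
- The groups are found from zeros in the first-order marginals, and these zeros disappear when the groups mix.

Consider two lanes of traffic that merge. The order within each lane may be independent of the other lane and of how the merge goes, yet any car can end up anywhere. Huang and Guestrin (2009; 2012) call this *riffled independence*. They extend Join to it, propose a *RiffleSplit* algorithm, and find the groups from statistics of triples. Pérez (2026) has since placed the model in a wider family of graphical models for rankings.

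As we understand it, the guarantee stated for RiffleSplit is that $s^{th}$-order marginals of the joint always give $s^{th}$-order marginals of the factors. In that unconditional form it fails for every algorithm that is not told the interleaving distribution (Example 2). This paper supplies a valid extension of the Split theorem and determines its limits. Our contributions are:

- A Split algorithm for an arbitrary unknown interleaving. It loses no bandwidth on nondegenerate factors, and it also recovers the marginals of the interleaving (Theorem 7).
- A polynomial-time method that finds the groups from second-order marginals, for almost all parameters (Theorem 8).
- A characterization of the statistics that can be recovered for all factors, degenerate or not (Theorem 11), with sharp consequences for the order required (Corollary 12).

Proofs are in the appendix.

## 2 Interleaved distributions on permutations

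Let $\sigma\sim h$ be a random permutation of $[n]=\{1,\dots,n\}$, placing object $i$ in *position* $\sigma(i)$. All tuples have distinct entries. The $s^{th}$-order marginals of $h$ are the probabilities $P(\sigma(I)=A)$ for $s$-tuples $I$ and $A$. They determine all marginals of lower order.

Fix a set $X$ of $p$ objects whose complement $\bar X$ has $q=n-p$ objects, with $p,q\ge1$. When $X$ is known we label it $[p]$. List the positions $T=\sigma(X)$ as $T_1<\dots<T_p$, and define the *rank* $\pi(i)$ of $i\in X$ by
$$\sigma(i)=T_{\pi(i)}.$$
Define $\bar T$ and $\bar\pi$ in the same way for $\bar X$. For a tuple $R$ of ranks, write $T_R=(T_r)_{r\in R}$. Let $m$, $f$ and $g$ be the laws of $T$, $\pi$ and $\bar\pi$.

**Definition 1** (Huang and Guestrin, 2009). The distribution $h$ is *riffle independent* if $T$, $\pi$ and $\bar\pi$ are mutually independent. We call $m$ the *interleaving* and $f,g$ the *factors*.

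Ordinary independence of $X$ and $\bar X$ is the case in which $m$ has one atom. By marginals of $m$ we mean those of the permutation $(T_1,\dots,T_p,\bar T_1,\dots,\bar T_q)$. For $s>p$, the $s^{th}$-order marginals of $f$ mean all of $f$. "Almost every" refers to Lebesgue measure on the relevant probability simplices.

## 3 First-order conditions

The main difficulty already appears at first order.

**Example 2.** Let $n=8$ and $X=[4]$. Consider two riffle independent distributions:

| | $T$ is uniform on | rank of object 1 |
|---|---|---|
| $h$ | $\{1,3,4,5\},\ \{2,6,7,8\}$ | always 2 |
| $h'$ | $\{1,2,3,7\},\ \{4,5,6,8\}$ | always 3 |

In both, objects $2,3,4$ take the remaining ranks uniformly and $g$ is uniform. Under either distribution, object 1 is uniform on positions $\{3,6\}$. Each of the objects $2,3,4$ is uniform on the other six positions, and each object of $\bar X$ is uniform on all eight. So $h$ and $h'$ have the same first-order marginals, although the laws of $\pi(1)$ have disjoint supports.

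Some information does survive. The earliest position that $X$ can occupy is always filled by rank 1, so it reveals which object holds that rank. Reading positions from left to right, we meet mixtures of the first two ranks, then of the first three, and so on. Reading from right to left gives a second sequence of mixtures. When the ranks have linearly independent distributions of occupants, the two readings together isolate each rank. In Example 2, three ranks have the same distribution of occupants.

## 4 Fourier coefficients and regular factors

For a partition $\lambda$ of $n$, let $\rho_\lambda$ be the corresponding orthogonal irreducible representation, and let $\hat h_\lambda=\sum_\sigma h(\sigma)\rho_\lambda(\sigma)$.

**Theorem 3** (Young's rule; see Diaconis, 1988). *After a change of basis that does not depend on $h$, the square matrix of $s^{th}$-order marginals is a direct sum of copies of the $\hat h_\lambda$ with $\lambda_1\ge n-s$. Each of these occurs at least once.*

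We may therefore pass freely between marginals and bandlimited Fourier coefficients. For $k\le p$, define
$$F_k[R,I]=P(\pi(I)=R),$$
where $R$ runs over increasing $k$-tuples of ranks and $I$ over all $k$-tuples from $X$. Reordering $I$ shows that $F_k$ contains every $k^{th}$-order marginal of $f$. Each of its rows sums to 1. Define $G_k$ from $g$ in the same way, and put $F_0=G_0=[1]$.

**Definition 4.** The factor $f$ is *$s$-regular* if $F_k$ has linearly independent rows for every $k\le\min(s,p)$.

**Proposition 5.** *If $\hat f_\mu$ is invertible whenever $\mu_1\ge p-s$, then $f$ is $s$-regular. In particular, the following are $s$-regular for all $s$:*

1. *almost every $f$;*
2. *every $f$ that gives some permutation probability greater than $1/2$;*
3. *every Mallows distribution $f(\pi)\propto\theta^{\mathrm{inv}(\pi\pi_0^{-1})}$ with $0<\theta<1$, where $\mathrm{inv}$ counts inversions.*

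## 5 Riffled independence in the Fourier domain

Suppose that $h$ is riffle independent. Take an $a$-tuple $I$ from $X$, a $b$-tuple $I'$ from $\bar X$, and increasing tuples $A,A'$ of positions. Conditioning on the ranks gives
$$P(\sigma(I)=A,\ \sigma(I')=A')=\sum_{R,R'}P(T_R=A,\ \bar T_{R'}=A')\,F_a[R,I]\,G_b[R',I'].\tag{5.1}$$
For increasing $k$-tuples $A$ and $R$, put
$$H_k[A,I]=P(\sigma(I)=A),\qquad M_k[A,R]=P(T_R=A).$$
The case $b=0$ of (5.1) needs only that $\pi$ is independent of $T$, and reads
$$H_k=M_kF_k.\tag{5.2}$$
Both matrices on the right are unknown, but $M_k$ has a rigid shape. Order increasing tuples lexicographically. Let $\mathrm{first}(R)$ and $\mathrm{last}(R)$ index the first and last nonzero entries in column $R$ of $M_k$.

**Lemma 6** (two staircases). *For every $m$, both $\mathrm{first}(R)$ and $\mathrm{last}(R)$ are strictly increasing in $R$. In particular, $M_k$ has full column rank.*

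### 5.1 Algorithms and guarantees

**Join.** Equation (5.1) computes the $s^{th}$-order marginals of $h$ from those of $m$, $f$ and $g$. This is the RiffleJoin operation of Huang and Guestrin (2009), written in terms of marginals.

**Split.** Our main theorem inverts this operation. Operation counts are for fixed $s$ and exact arithmetic, with the changes of basis in Theorem 3 precomputed.

**Theorem 7.** *Let $1\le s<n$ and $k=\min(s,p)$. Suppose that $\pi$ is independent of $T$, and that we are given $X$ and the $s^{th}$-order marginals of $h$.*

*(a) The rows of $F_k$ are independent if and only if $\operatorname{rank}H_k=\binom pk$. In that case, for every $m$, Algorithm 1 returns $F_k$ exactly in $O(n^{3s})$ operations.*

*(b) If $h$ is riffle independent and $f,g$ are $s$-regular, then the $s^{th}$-order marginals of all three of $f$, $g$ and $m$ can be computed in $O(n^{3s})$ operations.*

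*(c) If $m$ is known, or if $m$ is unknown and has fewer than $2^s$ atoms, then $F_k$ is determined with no condition on $f$.*

**Algorithm 1:** Split with an unknown interleaving. The input is $H_k$.

1. Scan the rows from first to last, keeping each row that is outside the span of those already seen. Stack the kept rows as $H^{\rm top}$. If there are fewer than $\binom pk$, report "degenerate".
2. Repeat from last to first. Stack the kept rows, in their original order, as $H^{\rm bot}$.
3. Solve $ZH^{\rm bot}=H^{\rm top}$.
4. Factor $Z=L_0U_0$, with $L_0$ unit lower triangular and $U_0$ upper triangular.
5. Return $L_0^{-1}H^{\rm top}$, with each row rescaled to sum to 1.

The recovery guarantee of Huang et al. (2009, Corollary 11) is the one-atom case of part (c). Example 2 shows that the bound on atoms is tight for $s=1$. Part (c) uses the neighborliness of marginal polytopes (Kahle, 2010); Mao and Wu (2022) prove a related identifiability result for sparse mixtures of permutations. The scans in steps 1 and 2 are standard rank profile computations (see Dumas et al., 2017).

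The input order cannot be lowered when $s<p$. We can perturb any positive $f$ at the single frequency $(p-s,1,\dots,1)$. This changes $F_s$, and by (5.1) it changes no marginal of $h$ of order below $s$.

**Near-independence.** If $m$ has full support, then $\mathrm{first}(R)=R$ and $\mathrm{last}(R)=R+(q,\dots,q)$, so the scans can be skipped. With least squares in step 3, the output is a rational function of the input. Its denominators are nonzero at $H_k$ when the rank condition holds. A small error $\epsilon$ in the marginals, from sampling or from imperfect independence, therefore causes an error $O(\epsilon)$ in the output. The constant depends on $h$.

**Detecting the groups.** Now let $X$ be unknown. Let $\mathbf H$ be the square matrix of all second-order marginals,
$$\mathbf H[(a,b),(i,j)]=P(\sigma(i)=a,\ \sigma(j)=b).$$
Let $\Pi$ be diagonal, with entry 1 at $(a,b)$ if $a<b$ and 0 otherwise. When $\mathbf H$ is invertible, form
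$$K=\mathbf H^{-1}\Pi\,\mathbf H .$$
Let $D(i,j)$ consist of $i$, $j$, and all objects that occur in the row index of a nonzero entry in column $(i,j)$ of $K$.

**Theorem 8.** *Let $h$ be riffle independent. If $\mathbf H$ is invertible and $i,j$ lie in the same group, then $D(i,j)$ is contained in that group. For almost every $(m,f,g)$, the matrix $\mathbf H$ is invertible and $D(i,j)=[n]$ whenever $i,j$ lie in different groups.*

For almost all parameters, then, two objects belong together exactly when $D(i,j)\neq[n]$. Combining this with Proposition 5 and Theorem 7 gives the following.

**Corollary 9.** *Let $2\le s<n$. For every $X$ and almost every $(m,f,g)$, the coefficients $\hat h_\lambda$ with $\lambda_1\ge n-s$ alone suffice to compute $\{X,\bar X\}$ and the $s^{th}$-order marginals of $f$, $g$ and $m$, in $O(n^{3s})$ operations.*

### 5.2 Degenerate factors

We next ask which statistics of $\pi$ can be recovered for every $f$. Fix $1\le t<p$. For $0\le j\le t$, let
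$$E_j=\{1,\dots,j\}\cup\{p-t+j+1,\dots,p\}$$
be the first $j$ and last $t-j$ ranks.

**Definition 10.** The *$j$-view* of a set of $t$ objects of $X$ consists of their relative order under $\pi$, together with the rank of each of them whose rank lies in $E_j$. Let $W_t$ be the linear span of all functions on $S_p$ that depend only on one such view.

**Theorem 11.** *Let $\varphi:S_p\to\mathbb R$.*

*(a) If $\varphi\in W_t$, then among riffle independent distributions whose interleaving has full support, the $t^{th}$-order marginals of $h$ determine $\mathbb E_f\varphi$.*

*(b) If $\varphi\notin W_t$ and $n\ge2^p+p^2$, then there are two strictly positive riffle independent distributions, with the same $X$ and the same $t^{th}$-order marginals, for which $\mathbb E_f\varphi$ differs.*

## 6 Example: the order needed to recover marginals

We apply Theorem 11 to the marginals of $f$. Let $t^*(p,s)$ be the least $t\ge1$ such that, for every $q$, the $t^{th}$-order marginals of $h$ determine the $s^{th}$-order marginals of $f$, among riffle independent distributions whose interleaving has full support.

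**Corollary 12.** *For $p\ge2$,*
$$t^*(p,1)=\lceil p/3\rceil,$$
*and this order suffices even without full support. For $p\ge 2s+2$ and $a=\lceil s/2\rceil$,*
$$a\left\lfloor\frac{p+2}{2a+1}\right\rfloor\ \le\ t^*(p,s)\ \le\ \left\lceil\frac{p+s-1}{2}\right\rceil .$$
*In particular, $t^*(p,s)=(\tfrac12+o(1))p$ when $s\to\infty$ and $s=o(p)$.*

For a group of 30 objects, first-order information recovers the first-order marginals of any regular factor. A guarantee covering all factors needs order 10. The constant 3 arises because order $t$ supplies three sets of $t$ facts about an object's rank: its probabilities at the first $t$ ranks, its probabilities at the last $t$ ranks, and its moments of degree below $t$.

## 7 Conclusion

Splitting without loss of bandwidth extends from independent groups to arbitrarily interleaved ones, provided that the factors are regular. For almost all parameters and $s\ge2$, neither the interleaving nor the groups need be known. Degenerate factors can require an order linear in the size of the group.

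Two questions remain open. Our lower bound takes the second group exponentially larger than the first, and we have not determined the worst-case order for groups of comparable size. Our stability statement is also only local, and explicit condition numbers would be needed for sample complexity bounds.

## Appendix: Proofs

### A.1 Splitting

**Proof of Proposition 5.** By Theorem 3, the hypothesis makes the square matrix of $k^{th}$-order marginals of $f$ invertible for each $k\le\min(s,p)$. The rows of $F_k$ are among its rows, so they are independent. We check that every $\hat f_\mu$ is invertible in the three cases.

1. The polynomial $\prod_\mu\det\hat f_\mu$ is nonzero at a point mass, so it is nonzero almost everywhere.
2. The matrix $\hat f_\mu$ is $f(\pi_0)$ times an orthogonal matrix, plus a matrix of operator norm at most $1-f(\pi_0)<f(\pi_0)$.
3. Zagier (1992) proved that $[\theta^{\mathrm{inv}(\pi^{-1}\pi')}]_{\pi,\pi'\in S_p}$ is positive definite for $|\theta|<1$. Thus $\sum_\pi\theta^{\mathrm{inv}(\pi)}\pi$ is invertible in the group algebra, and so is its translate by $\pi_0$. ∎

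**Proof of Lemma 6.** Increasing maps preserve lexicographic order, a fact also central to the Gröbner methods of Sam and Snowden (2017). So $R<R'$ implies $T_R<T_{R'}$ for every $T$. Choosing $T$ in the support of $m$ with $T_{R'}=\mathrm{first}(R')$ gives
$$\mathrm{first}(R)\le T_R<\mathrm{first}(R').$$
Choosing $T$ with $T_R=\mathrm{last}(R)$ gives
$$\mathrm{last}(R)<T_{R'}\le\mathrm{last}(R').$$
Columns whose first nonzero entries lie in distinct rows are independent. ∎

**Proof of Theorem 7.** (a) By (5.2) and Lemma 6, $\operatorname{rank}H_k=\operatorname{rank}F_k$. This proves the first claim.

Let $R_1<\dots<R_N$ be the increasing $k$-tuples of ranks, where $N=\binom pk$, and suppose that the rows $\phi_1,\dots,\phi_N$ of $F_k$ are independent. By Lemma 6, every row of $H_k$ before $\mathrm{first}(R_j)$ lies in the span of $\phi_1,\dots,\phi_{j-1}$. Row $\mathrm{first}(R_j)$ lies in the span of $\phi_1,\dots,\phi_j$ and has a positive coefficient on $\phi_j$. By induction, step 1 keeps exactly the rows $\mathrm{first}(R_j)$. Symmetrically, step 2 keeps exactly the rows $\mathrm{last}(R_j)$. Hence
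$$H^{\rm top}=LF_k,\qquad H^{\rm bot}=UF_k,$$
where $L$ is lower triangular, $U$ is upper triangular, and both have positive diagonals.

The unique solution in step 3 is $Z=LU^{-1}$. Let $\Lambda$ be the diagonal part of $L$. Then $Z=(L\Lambda^{-1})(\Lambda U^{-1})$ is a factorization of the form required in step 4, and such a factorization of an invertible matrix is unique. Thus
$$L_0^{-1}H^{\rm top}=\Lambda F_k.$$
The rows of $F_k$ sum to 1, so step 5 returns $F_k$. All matrices have $O(n^s)$ rows and columns, so Gaussian elimination costs $O(n^{3s})$.

(b) Part (a), applied to $X$ and to $\bar X$, gives $F_a$ and $G_b$ for all $a\le\min(s,p)$ and $b\le\min(s,q)$. By regularity, $F_a\otimes G_b$ has a right inverse. Multiply (5.1) by it, for each $a+b=s$ with $a\le p$ and $b\le q$. This gives all the probabilities $P(T_R=A,\bar T_{R'}=A')$, which are the $s^{th}$-order marginals of $m$. The matrices again have $O(n^s)$ rows and columns.

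(c) If $m$ is known, then so is $M_k$, and Lemma 6 shows that (5.2) determines $F_k$.

Suppose that $m$ has fewer than $2^s$ atoms. The input determines $P(B\subseteq T)$ for $|B|\le s$, and hence the joint law of any $s$ coordinates of the indicator vector of $T$. We show that no other $m'$ has these laws, using the following fact (Kahle, 2010): a nonzero signed measure on a Boolean cube whose marginals on at most $s$ coordinates all vanish has at least $2^s$ positive atoms.

For $s=0$ this holds because the total mass is zero. For $s\ge1$, choose a coordinate that is not constant on the support. The restrictions to its two values are nonzero, and their marginals on at most $s-1$ coordinates vanish. Induction applies to each, proving the fact.

The positive atoms of $m-m'$ lie in the support of $m$, so $m'=m$. This reduces to the case of known $m$. ∎

### A.2 Detection

**Proof of Theorem 8.** Let $\mathbf H_X$ consist of the columns of $\mathbf H$ indexed by pairs from $X$. As in (5.2), $\mathbf H_X=\mathbf M\mathbf F$. Here $\mathbf F$ is the square second-order matrix of $f$, and
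$$\mathbf M[(a,b),(r,r')]=P(T_r=a,\ T_{r'}=b).$$
Since $T_r<T_{r'}$ exactly when $r<r'$, we have $\Pi\mathbf M=\mathbf M\Pi'$, where $\Pi'$ is the analogous projection on pairs of ranks.

If $\mathbf H$ is invertible, then $\mathbf H_X$ has independent columns, so $\mathbf F$ is invertible. Therefore
$$\Pi\mathbf H_X=\mathbf H_X\,\mathbf F^{-1}\Pi'\mathbf F.$$
Multiplying by $\mathbf H^{-1}$ shows that the columns of $K$ indexed by pairs from $X$ are supported on pairs from $X$. The same argument applies to $\bar X$.

For the second claim, $\det\mathbf H$ and the entries of $(\det\mathbf H)K$ are polynomials in $(m,f,g)$. The determinant is nonzero at a point mass. It therefore suffices to show that, for each pair $i,j$ from different groups and each third object $\ell$, some choice of parameters gives $\ell\in D(i,j)\cap D(j,i)$.

Exchanging the names $i,j$ if necessary, assume that $\ell$ is in the group of $i$. Let $\sigma$ put $\ell,i,j$ in positions $1,2,3$. Let $\sigma'$ put $j,\ell,i$ in those positions and agree with $\sigma$ elsewhere. The two permutations induce the same order within each group, so $(1-\epsilon)\delta_\sigma+\epsilon\delta_{\sigma'}$ is riffle independent.

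Write $P_\sigma$ for the permutation matrix of $\sigma$ on ordered pairs. Put $\tau=\sigma^{-1}\sigma'$ and $K_0=P_\sigma^{-1}\Pi P_\sigma$. Then $\mathbf H=P_\sigma((1-\epsilon)\mathrm{Id}+\epsilon P_\tau)$, and
$$K=K_0+\epsilon(K_0P_\tau-P_\tau K_0)+O(\epsilon^2).$$
The matrix $K_0$ is diagonal, with entry $\mathbb 1\{\sigma(x)<\sigma(y)\}$ at $(x,y)$. Also $\tau(i)=j$ and $\tau(j)=\ell$. Hence
$$K[(j,\ell),(i,j)]=-\epsilon+O(\epsilon^2),\qquad K[(\ell,j),(j,i)]=\epsilon+O(\epsilon^2).$$
Both are nonzero for small $\epsilon>0$. ∎

### A.3 Degenerate factors

**Proof of Theorem 11(a).** Fix $j$ and a $t$-tuple $I$ from $X$. For $S\subseteq E_j$, let
$$y(S)=P(\pi(I)\text{ is increasing},\ \pi(I)\cap E_j=S).$$
As the ordering of $I$ varies, these numbers give the law of its $j$-view. So it suffices to determine $y$.

Let $E'$ be the first $j$ and last $t-j$ positions. Since $r\le T_r\le r+q$, only the left part of $E_j$ can land in the left part of $E'$, and likewise on the right. For $B\subseteq E'$, independence gives
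$$P(\sigma(I)\text{ is increasing},\ \sigma(I)\cap E'=B)=\sum_{S\subseteq E_j}P(T_S\cap E'=B)\,y(S).\tag{A.1}$$
The left side is known. The law of $T\cap E'$ is also known, because $|E'|=t$. The ranks of the points of $T\cap E'$ can be found by counting from the two ends, so $T\cap E'$ determines $T_S\cap E'$. Thus the coefficients in (A.1) are known.

Identify $E_j$ with $E'$ in increasing order. Give the left part weights $j,\dots,1$ and the right part weights $1,\dots,t-j$. Under $r\mapsto T_r$, each point stays fixed, moves to a point of smaller weight, or leaves $E'$. So a nonzero coefficient in (A.1) has either $B=S$ or $B$ of smaller total weight than $S$. The diagonal coefficients are at least $P(E'\subseteq T)>0$. The system is triangular and invertible. ∎

Part (b) needs two lemmas. The first constructs a signed version of a *spreadable* sequence, meaning one whose subsequences of equal length have equal laws (see Kallenberg, 2005). Negative weights are needed because our sequences are strictly increasing.

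**Lemma 13.** *For $d\ge1$, there is a signed measure $\zeta$ of total mass 1 on tuples $1\le z_1<\dots<z_d\le2^d-1$ under which the law of the increasing subtuple $z_R$ depends only on $|R|$.*

*Proof.* Encode an increasing $e$-tuple by the monomial
$$y_0^{z_1}y_1^{z_2-z_1}\cdots y_e^{2^d-z_e}.$$
Signed measures then correspond to homogeneous polynomials of degree $2^d$ divisible by $y_0\cdots y_e$. Forgetting $z_i$ corresponds to merging $y_{i-1}$ and $y_i$ into one variable.

We construct homogeneous polynomials $Q_e(y_0,\dots,y_e)$ of degree $2^d$, for $0\le e\le d$, with two properties:

- $Q_e$ is divisible by $(y_0\cdots y_e)^{2^{d-e}}$;
- merging any two adjacent variables of $Q_e$ gives $Q_{e-1}$.

Start with $Q_0=y_0^{2^d}$. Given $Q_{e-1}$, put $c=2^{d-e}$. On the hyperplane $y_{i-1}=y_i$, for $1\le i\le e$, define
$$q_i=\frac{Q_{e-1}(y_0,\dots,y_{i-1},y_{i+1},\dots,y_e)}{(y_0\cdots y_e)^c}.$$
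This is a homogeneous polynomial on that hyperplane, since $Q_{e-1}$ is divisible by the $2c$-th power of each of its variables. Any two of the $q_i$ agree on the intersection of their hyperplanes, where both numerators reduce to the same evaluation of $Q_{e-2}$.

In the coordinates $y_0$ and $u_i=y_i-y_{i-1}$, the hyperplanes are $u_i=0$. Define a polynomial $\tilde q$ by giving each monomial that omits some $u_i$ its coefficient in $q_i$, and giving all other monomials coefficient 0. Agreement on the intersections makes this well defined, and $\tilde q$ restricts to each $q_i$. Then $Q_e=(y_0\cdots y_e)^c\,\tilde q$ has both properties.

Let $\zeta$ be the measure encoded by $Q_d$. Every marginal on $e$ coordinates is encoded by $Q_e$, and the total mass is $Q_0(1)=1$. ∎

Take an interval of $2^{p-t}-1$ positions and a fixed set $B$ of $t$ positions outside it. Place the measure of Lemma 13, with $d=p-t$, on the interval, and adjoin $B$ to each of its tuples. We call the resulting signed measure on $p$-subsets of $[n]$ a *test measure*.

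**Lemma 14.** *Let $n\ge2^p+p^2$, and let $\Psi(T)=\sum_{A\subseteq T,\,|A|=t}\gamma(A)$ for some real function $\gamma$. If $\Psi$ integrates to zero against every test measure, then $\Psi(T)=0$ for every $p$-set $T$.*

*Proof.* For $e$ disjoint pairs of adjacent positions $\{a_i,a_i+1\}$, and a set $O$ of $p-e$ other positions, define
$$\Delta\Psi(O)=\sum_{b\in\{0,1\}^e}(-1)^{b_1+\dots+b_e}\,\Psi\big(O\cup\{a_1+b_1,\dots,a_e+b_e\}\big).$$
A term $\gamma(A)$ cancels unless $A$ meets every pair. So all differences with $e=t+1$ vanish. We show by downward induction that they vanish for $e=t,\dots,0$. The case $e=0$ is the lemma.

Fix $e\le t$ pairs. They cut the remaining positions into intervals $J_0,\dots,J_e$, some possibly empty. Moving one point of $O$ to an adjacent vacant position in its interval changes $\Delta\Psi(O)$ by a difference with $e+1$ pairs, which is zero. So $\Delta\Psi(O)$ depends only on the counts $x_i=|O\cap J_i|$.

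Each surviving term of $\Delta\Psi(O)$ is a multiple of $\mathbb 1\{A'\subseteq O\}$, where $A'$ avoids the pairs and $|A'|\le t-e$. Its average over all $O$ with given counts is
$$\prod_i\binom{x_i}{\alpha_i}\Big/\binom{|J_i|}{\alpha_i},\qquad \alpha_i=|A'\cap J_i|.$$
Hence $\Delta\Psi$ is a polynomial of degree at most $t-e$ in the counts.

Let $J_*$ be a longest interval. Since $n\ge2^p+p^2\ge(t+1)(2^{p-t}+t+1)$,
$$|J_*|\ge\frac{n-2e}{e+1}\ge 2^{p-t}+t-1\ge p.$$
Eliminate the count of $J_*$ using $\sum_i x_i=p-e$. This writes $\Delta\Psi$ as a polynomial $\psi(x)$ of degree at most $t-e$ in the other counts. Their feasible values are given by $0\le x_i\le|J_i|$ and $|x|\le p-e$, where $|x|$ denotes their sum.

Suppose that $x$ is feasible and $|x|\le t-e$. Choose a set $O'$ of $t-e$ points that has counts $x$ outside $J_*$ and has its remaining points among the first $t$ positions of $J_*$. Place $\zeta$ on the last $2^{p-t}-1$ positions of $J_*$. Since $\zeta$ has mass 1,
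$$\psi(x)=\sum_z\zeta(z)\,\Delta\Psi(O'\cup z).$$
The right side is an alternating sum of integrals of $\Psi$ against test measures, with $B=O'\cup\{a_1+b_1,\dots,a_e+b_e\}$. So $\psi(x)=0$.

For an arbitrary feasible $x$, Newton's interpolation formula expresses $\psi(x)$ through the forward differences of $\psi$ at 0 of multi-orders $\alpha\le x$ with $|\alpha|\le t-e$. These use only feasible points with sum at most $t-e$, where $\psi$ vanishes. Thus $\psi(x)=0$, completing the induction. ∎

**Proof of Theorem 11(b).** Choose $v:S_p\to\mathbb R$ orthogonal to $W_t$ with $\langle v,\varphi\rangle\ne0$. Constants lie in $W_t$, so $v$ sums to zero. For signed measures $\chi$ on $p$-sets and $\nu$ on $S_p$, and increasing $t$-tuples $A$, define
$$\Phi(\chi,\nu)[A,I]=\sum_\pi\nu(\pi)\,\chi\{T:T_{\pi(I)}=A\},\qquad C(\chi)[A]=\chi\{T:A\subseteq T\}.$$
The map $\Phi$ is bilinear, and $\Phi(m,f)=H_t$. For the uniform distribution $u$ on $S_p$,
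$$\Phi(\chi,u)[A,I]=\frac{(p-t)!}{p!}\,C(\chi)[A].\tag{A.2}$$

Let $\chi$ be a test measure with $j$ fixed points to the left of its interval. The positions of the ranks in $E_j$ are fixed. By Lemma 13, for an increasing $t$-tuple $R$, the law of $T_R$ depends only on $R\cap E_j$. Therefore $\pi\mapsto\chi\{T:T_{\pi(I)}=A\}$ is a function of the $j$-view of $I$. It follows that $\Phi(\chi,v)=0$.

Let $m_0$ be the uniform interleaving. By Lemma 14, any linear functional that vanishes on $C(\chi)$ for all test measures also vanishes on $C(m_0)$. So some linear combination $\chi^*$ of test measures satisfies
$$C(\chi^*)=C(m_0),\qquad\Phi(\chi^*,v)=0.$$
Summing the first identity over $A$ shows that $\chi^*$ has mass 1. For small $\epsilon,\theta>0$, the measures
$$m=(1-\epsilon)m_0+\epsilon\chi^*,\qquad f=u+\theta v,\qquad f'=u+(1-\epsilon)\theta v$$
are therefore strictly positive probability distributions. By (A.2) and bilinearity,
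$$\Phi(m,f)=\Phi(m_0,u)+(1-\epsilon)\theta\,\Phi(m_0,v)=\Phi(m_0,f').$$
On the other hand, $\mathbb E_f\varphi-\mathbb E_{f'}\varphi=\epsilon\theta\langle v,\varphi\rangle\neq0$.

Take $g$ uniform in both models $(m,f,g)$ and $(m_0,f',g)$. We have shown that their marginals on at most $t$ objects of $X$ agree. For $I$ from $X$ and $I'$ from $\bar X$,
$$P(\sigma(I)=A,\sigma(I')=A')=\frac{(q-|I'|)!}{q!}\,\mathbb E\Big[\mathbb 1\{\sigma(I)=A\}\prod_{b\in A'}\Big(1-\sum_{i\in X}\mathbb 1\{\sigma(i)=b\}\Big)\Big].$$
If $|I|+|I'|=t$, the right side expands into marginals on at most $t$ objects of $X$. So all $t^{th}$-order marginals of the two models agree. ∎

### A.4 The order needed

**Proof of Corollary 12.** *Upper bound for $s=1$.* Let $t=\lceil p/3\rceil$, and let $m$ be arbitrary. By Lemma 6, the first and last nonzero rows of $H_t$ are positive multiples of the rows of $F_t$ indexed by $(1,\dots,t)$ and $(p-t+1,\dots,p)$. Normalizing them determines $P(\pi(i)=r)$ for $r\le t$ and for $r>p-t$. For $0\le d<t$, we also know
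$$\mathbb E\binom{\pi(i)-1}{d}=\sum_{B\subseteq X\setminus\{i\},\ |B|=d}P\big(\sigma(b)<\sigma(i)\text{ for all }b\in B\big).$$
At most $t$ probabilities remain unknown. These $t$ moments determine them through a Vandermonde system.

*General upper bound.* Let $t=\lceil(p+s-1)/2\rceil$, so that $s\le t<p$. Consider an event $\pi(I)=R$ with $|I|=s$. If all ranks in $R$ are at most $t$, it depends only on a $t$-view.

Otherwise, split the event according to the occupants of all ranks greater than $t$. Each piece involves at most $(s-1)+(p-t)\le t$ objects. It depends only on a $t$-view containing them, because $p-t$ objects known to lie outside $E_t$, in a known order, have known ranks. So the indicator of the event lies in $W_t$, and Theorem 11(a) applies.

*Lower bound.* Put $w=\lfloor(p+2)/(2a+1)\rfloor\ge2$ and $t=aw-1$. Then $p-t\ge(a+1)w-1$. Call the objects $1,\dots,2a-1$ *marked*, and give object $i$ the window of ranks $\{iw,\dots,(i+1)w-1\}$. Define
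$$\beta_i(iw+x)=(-1)^x\binom{w-1}{x}\qquad(0\le x<w),$$
with $\beta_i=0$ outside the window. Summation against $\beta_i$ annihilates polynomials of degree at most $w-2$. We claim that
$$v(\pi)=\prod_{i=1}^{2a-1}\beta_i(\pi(i))$$
is orthogonal to $W_t$.

Fix $j$, a set $I$ of $t$ objects, and a value of its $j$-view. The $a$ consecutive windows starting with number $\lfloor j/w\rfloor+1$ lie in the middle range $\{j+1,\dots,p-t+j\}$. Call their objects *active*. Fix the ranks of the other marked objects in their windows, and count the permutations with the prescribed view as a function of the active ranks.

The windows fix the relative order of the marked objects. The marked objects of $I$ in the middle range cut that range into gaps. The number of ranks in each gap not taken by marked objects is an affine function of the ranks of the marked objects of $I$. The view prescribes how many unmarked objects of $I$ lie in each gap, and in what order. The count is therefore a constant times a product of binomial coefficients in these affine functions.

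This polynomial does not involve the rank of any active object outside $I$. If there is such an object, summing over its rank against its $\beta_i$ gives zero. Otherwise $I$ has at most $t-a$ unmarked objects, so the polynomial has degree at most $t-a=a(w-1)-1$. Each monomial then has degree at most $w-2$ in some active rank, and again sums to zero. This proves the claim.

The indicator of $\{\pi(i)=iw\text{ for all }i\le2a-1\}$ has positive inner product with $v$, so it is not in $W_t$. Its expectation is a marginal of order $2a-1\le s$. Theorem 11(b) gives $t^*(p,s)\ge t+1=aw$.

For $s=1$ and $p\ge4$, this bound is $\lfloor(p+2)/3\rfloor=\lceil p/3\rceil$. For $p=2,3$, the upper bound already gives $t^*(p,1)=1$. The asymptotic statement follows because the lower bound is at least $ap/(2a+1)-a$. ∎
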